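# THE SET OF CAUCHY DATA FOR WHICH THE REGULARIZED NEWTON DYNAMIC CONVERGES ONLY WEAKLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a maximal monotone operator on a Hilbert space, with at least one zero. Attouch and Svaiter proved weak convergence of the trajectories of
$$v(t)\in A(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0$$
when $\lambda(\cdot)$ is bounded and $\liminf\dot\lambda/\lambda>-1$. Attouch and Baillon found a trajectory, with $\lambda$ constant, that does not converge strongly. We ask how large the set of such Cauchy data can be, and what shape it can have. We construct a convex function on $\ell^2$, with Lipschitz gradient and a unique minimizer, for which *no nonstationary trajectory* converges strongly. The same function works for every $\lambda(\cdot)$ as above, for the feedbacks $\lambda=\|v\|^\beta$ with $0<\beta<1$, for steepest descent, and for the proximal algorithm with bounded nonsummable steps. It is derived from a densely defined convex function whose gradient flow conserves an equivalent Hilbert norm. We then prove that, for every $A$ and $\lambda(\cdot)$ as above, the set of data where strong convergence fails is open, and either empty or contractible. If it is nonempty and $A$ commutes with a compact group of linear isometries, it contains a symmetric datum.

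**Key-words.** maximal monotone operators, regularized Newton dynamic, Baillon's counterexample, conservation law, weak and strong convergence.

**AMS subject classification.** 34G25, 47H05, 47J35, 49M15, 90C25.

## 1. INTRODUCTION

In what follows, $\mathcal H$ is a real Hilbert space and $A:\mathcal H\rightrightarrows\mathcal H$ is a maximal monotone operator with $S=A^{-1}(0)\ne\emptyset$. We consider the Regularized Newton dynamic of Attouch and Svaiter [3],
$$
\text{(RN)}\qquad \begin{cases} v(t)\in A(x(t)),\\ \lambda(t)\dot x(t)+\dot v(t)+v(t)=0.\end{cases}
$$
We call $\lambda:[0,+\infty[\,\to\,]0,+\infty[$ *admissible* if it is locally absolutely continuous, bounded from above, and there are $t_0\geq0$ and $\kappa_0>0$ such that
$$
\kappa(t):=1+\dot\lambda(t)/\lambda(t)\ge\kappa_0\quad\text{for almost all }t\ge t_0. \tag{1}
$$
These are the hypotheses under which [3] proves that $x(t)$ converges weakly to a point of $S$. Our subject is the *failure set*
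$$
\mathcal B(A,\lambda)=\{(x_0,v_0)\in A:\ \text{the trajectory $x(\cdot)$ issued from $(x_0,v_0)$ does not converge strongly}\}.
$$
Attouch and Baillon [1] showed that $\mathcal B(\partial\Phi,\lambda)$ is nonempty for a suitable convex function $\Phi$ and all large constants $\lambda$. They also showed that it is empty when $\Phi$ is even and $\lambda$ is constant. They asked for counterexamples with $\lambda(t)\to0$, and with $\lambda$ in closed-loop form.

Their example is built on Baillon's gradient flow [4]. Related examples concern nonexpansive iterations [15], the proximal algorithm [16, 6] and alternating projections [17]; see [7, 8, 13] for recent constructions. These results exhibit well-chosen starting points. The closest statement about all starting points that we know is due to Kopecká and Paszkiewicz [19]. They found three orthogonal projections such that, from every nonzero point, some product of them diverges in norm. There the product is chosen after the point.

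This leads to our question: *how large can the failure set be, and what shape can it have?* In particular, must a smooth convex function have at least one nonstationary trajectory that reaches a minimizer in norm? We give two answers.

a) The failure set can be the whole phase space except the equilibrium. Theorem 3.4 gives a convex function on $\ell^2$, with Lipschitz gradient and a unique minimizer, for which this happens for all admissible parameters simultaneously. Since the function does not depend on $\lambda(\cdot)$, the closed-loop case follows, and both requests of [1] are met. The construction rests on a conservation law (Proposition 3.2), which also gives a short proof of Baillon's theorem.

b) The shape of the failure set is constrained. For any $A$ and admissible parameters, any two trajectories, measured from their weak limits, have asymptotically nonnegative scalar product (Theorem 4.1). Consequently $\mathcal B(A,\lambda)$ is empty or contractible (Theorem 4.2). Under a compact group of linear isometries commuting with $A$, it suffices to test strong convergence on symmetric data (Theorem 4.3). In particular, the result of [1] on even functions extends to all odd operators and all admissible parameters.

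## 2. BASIC FACTS ON THE REGULARIZED NEWTON DYNAMIC

**2.1. The open-loop dynamic.** Trajectories are locally absolutely continuous, and relations involving derivatives hold almost everywhere. We write $J_\mu=(I+\mu A)^{-1}$.

**Theorem 2.1** ([3, Theorems 2.4 and 3.7]). *Let $\lambda(\cdot)$ be positive and locally absolutely continuous. Each $(x_0,v_0)\in A$ is the initial value of a unique global trajectory of (RN). The function $z=x+v/\lambda$ satisfies*
$$
x=J_{1/\lambda}z,\qquad \dot z=\kappa\,(J_{1/\lambda}z-z). \tag{2}
$$
*If $\lambda(\cdot)$ is admissible, then $x(t)$ converges weakly to some $x_\infty\in S$.*

By Minty's theorem, $(x_0,v_0)\mapsto z(0)$ is a homeomorphism from the graph of $A$ onto $\mathcal H$. The vector field in (2) is $|\kappa(t)|$-Lipschitz, with $\kappa$ locally integrable. Hence (2) is uniquely solvable in both time directions, with continuous dependence on the initial time and value. Where $\kappa\ge0$, the distance between two solutions is nonincreasing, because $I-J_\mu$ is monotone. With $\omega(t)=e^t\lambda(t)$, equation (2) integrates to
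$$
\omega(t)z(t)=\omega(T)z(T)+\int_T^t\dot\omega(s)x(s)\,ds. \tag{3}
$$

Monotonicity gives $\langle\dot x,\dot v\rangle\ge0$. Multiplying (RN) by $\dot v$, we get $\|\dot v\|^2\le-\langle v,\dot v\rangle$, and hence
$$
-\|v\|^2\le\langle v,\dot v\rangle\le0. \tag{4}
$$

**Lemma 2.2.** *If $\lambda(\cdot)$ is admissible, then $\|z(t)-x(t)\|\to0$. Moreover, $\|x(t)-x_\infty\|$ and $\|z(t)-x_\infty\|$ have a common limit $\delta$, which we call the defect of the trajectory.*

*Proof.* For $\bar x\in S$ we have $\langle z-x,x-\bar x\rangle\ge0$. Therefore, where $\kappa\ge0$,
$$
\tfrac12\tfrac{d}{dt}\|z-\bar x\|^2\le-\kappa\|z-x\|^2. \tag{5}
$$
Thus $\|z-x_\infty\|$ converges, and $\ell=\|z-x\|$ is square integrable. By (1) and (4), $e^{-t}\ell=\|v\|/\omega$ is nonincreasing on $[t_0,+\infty[$. So $\ell(t)^2\le e^2\int_{t-1}^t\ell^2$ for $t\ge t_0+1$, and this tends to $0$. $\square$

**2.2. The closed-loop dynamic.** Given a $C^1$ function $\alpha:\,]0,+\infty[\,\to\,]0,+\infty[$, consider
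$$
v\in A(x),\qquad \alpha(\|v\|^2)\dot x+\dot v+v=0,\qquad v(0)\ne0. \tag{6}
$$
By [2, Theorems 4.1 and 5.1], its Cauchy problem has a unique global solution, and $v(t)\to0$. Weak convergence is proved there under the assumption
$$
\alpha\text{ is bounded near }0,\qquad \limsup_{s\to0^+}\frac{s\alpha'(s)}{\alpha(s)}<\frac12. \tag{7}
$$
This covers $\lambda=\|v\|^\beta$ for $0<\beta<1$. By (4), $v$ never vanishes and the logarithmic derivative of $\|v\|^2$ lies in $[-2,0]$. Hence, under (7), *every solution of (6) is a trajectory of (RN) for the admissible parameter $\lambda(t)=\alpha(\|v(t)\|^2)$.*

## 3. A SITUATION WHERE ONLY THE EQUILIBRIUM CONVERGES STRONGLY

In this section $\mathcal H=\ell^2(\mathbb N)$. Fix $0<\varepsilon\le1$ and a strictly increasing sequence $w_n\ge1$ with limit $1+\varepsilon$. Let $Wx=(w_nx_n)$, so that $I\le W\le2I$.

Like Baillon [4], we use a positively homogeneous function that drives mass toward coordinates of high index. We obtain this behavior from an invariance of the function, without computing any orbit.

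**Lemma 3.1.** *There is a lower semicontinuous sublinear function $\psi:\mathcal H\to[0,+\infty]$ such that:*

*i) $\psi(0)=0$, and $\psi(x)>0$ for $x\neq0$;*

*ii) $\operatorname{dom}\psi$ is dense in $\mathcal H$;*

*iii) $\psi(e^{sW}x)=\psi(x)$ for all $x\in\mathcal H$ and $s\in\mathbb R$.*

*Proof.* Let $P$ be the set of $a\in\mathcal H$ such that $a_n>0$ for all large $n$. It is dense in $\mathcal H$. Given $a,b\in P$, choose $n_0$ such that $a_nb_n>0$ for $n\ge n_0$. Then
$$
\langle e^{sW}a,b\rangle\ge e^{sw_{n_0}}a_{n_0}b_{n_0}-\sum_{n<n_0}e^{sw_n}|a_nb_n|.
$$
The right side tends to $+\infty$ as $s\to+\infty$, and to $0$ as $s\to-\infty$. So $s\mapsto\langle e^{sW}a,b\rangle$ is bounded below on $\mathbb R$.

Take a sequence $(a^k)$ in $P$ that is dense in $\mathcal H$. Choose $C_k>0$ such that $\langle e^{sW}a^k,a^j\rangle\ge-C_k$ for all $j\le k$ and all $s$. Define
$$
\psi(x)=\sup_{k}\ \sup_{s\in\mathbb R}\ \frac{-\langle e^{sW}a^k,x\rangle}{C_k}.
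$$
This is a supremum of continuous linear forms, and iii) holds because $W$ is symmetric. If $x\ne0$, density gives $k$ with $\langle a^k,x\rangle<0$, which proves i).

For $x=a^j$, each index $k\ge j$ contributes at most $1$, and each of the finitely many others contributes a finite amount. Hence $\psi(a^j)<+\infty$, which proves ii). $\square$

**Proposition 3.2.** *The function $\Psi=\frac12\psi^2$ is closed, convex and densely defined, and $0$ is its only minimizer. It satisfies*
$$
\langle v,Wx\rangle=0\qquad\text{whenever }v\in\partial\Psi(x). \tag{8}
$$
*For every $a\in\mathcal H$, the solution of $\dot u+\partial\Psi(u)\ni0$, $u(0)=a$, conserves $\langle Wu,u\rangle$. It converges weakly to $0$, and*
$$
\lim_{t\to+\infty}\|u(t)\|^2=\frac{\langle Wa,a\rangle}{1+\varepsilon}\ge\frac{\|a\|^2}{1+\varepsilon}.
$$

*Proof.* The first assertion follows from Lemma 3.1. If $v\in\partial\Psi(x)$, then
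$$
\langle v,e^{sW}x-x\rangle\le\Psi(e^{sW}x)-\Psi(x)=0
$$
for all real $s$. Differentiating at $s=0$ gives (8).

Since the domain is dense, $u$ exists for every $a$. It is continuous on $[0,+\infty[$ and locally Lipschitz on $]0,+\infty[$ by [9, Theorem 3.2]. By (8), $\langle Wu,u\rangle$ is constant.

Bruck's theorem [11] says that $u(t)$ converges weakly to a minimizer, here $0$. The operator $(1+\varepsilon)I-W$ is compact, so $(1+\varepsilon)\|u\|^2-\langle Wu,u\rangle\to0$. $\square$

As in [1], we obtain smoothness from the Moreau envelope. Set
$$
g(x)=\min_{y\in\mathcal H}\big(\psi(y)^2+\|x-y\|^2\big)^{1/2},\qquad \Theta=\tfrac12g^2.
$$
Thus $\Theta$ is the Moreau envelope of $\Psi$ of index $1$. Its gradient is $1$-Lipschitz, and $\nabla\Theta(x)\in\partial\Psi(x-\nabla\Theta(x))$.

The function $g$ is sublinear and $g\le\|\cdot\|$, so it is $1$-Lipschitz. It is positive on $\mathcal H\setminus\{0\}$, because the minimum is attained. On that set, $\nabla g=\nabla\Theta/g$ is locally Lipschitz and positively homogeneous of degree zero.

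For $x\ne0$ we use the notation
$$
r=\|x\|,\quad \theta=x/r,\quad \gamma=g(x),\quad f=\gamma/r=g(\theta),\quad p=\nabla g(x),\quad q=p-f\theta. \tag{9}
$$
Euler's identity $\langle p,x\rangle=\gamma$ gives $q\perp\theta$, so $\|q\|\le\|p\|\le1$.

**Lemma 3.3.** *For every $x\ne0$,*
$$
0<f<1,\qquad \langle p,Wx\rangle=\gamma\langle Wp,p\rangle,\qquad \|q\|\ge\tfrac14f(1-f^2). \tag{10}
$$

*Proof.* We already know that $f>0$. By density, choose $a\in\operatorname{dom}\psi$ with $\langle a,x\rangle>0$. Testing with $y=sa$, for $s>0$, gives $\gamma^2\le r^2-2s\langle a,x\rangle+O(s^2)$. Hence $f<1$.

The middle identity is (8), applied to $\gamma p\in\partial\Psi(x-\gamma p)$. After division by $r$, it reads
$$
\big\langle f\theta+q,\;W\big((1-f^2)\theta-fq\big)\big\rangle=0.
$$
Therefore
$$
f(1-f^2)\langle W\theta,\theta\rangle=(2f^2-1)\langle q,W\theta\rangle+f\langle Wq,q\rangle\le4\|q\|.
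$$
Since $\langle W\theta,\theta\rangle\ge1$, the last inequality of (10) follows. $\square$

Finally, we flatten $g$ near its minimum, so that one function serves for all parameters. Set
$$
\Phi=\chi\circ g,\qquad \chi(s)=\int_0^s e^{-1/(2\tau^2)}\,d\tau. \tag{11}
$$
Note that $\chi''(s)=\chi'(s)/s^3$.

**Theorem 3.4.** *The function $\Phi:\ell^2\to\mathbb R$ is convex, its gradient is Lipschitz continuous, and $0$ is its only minimizer. For every admissible $\lambda(\cdot)$, every trajectory of (RN) with $A=\nabla\Phi$ and $x(0)\ne0$ satisfies*
$$
x(t)\rightharpoonup0,\qquad \lim_{t\to+\infty}\|x(t)\|>0.
$$

*Proof.* The function $\chi$ is convex and strictly increasing, so $\Phi$ is convex and vanishes only at $0$. We have $\nabla\Phi=b(g)\nabla\Theta$, where $b(s)=\chi'(s)/s$ and $b(0)=0$. Since $\|\nabla\Theta\|\le g$, differentiation along segments shows that $\nabla\Phi$ is Lipschitz, with constant at most $\sup_s\big(b(s)+s|b'(s)|\big)<+\infty$.

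Weak convergence follows from Theorem 2.1. The trajectory never meets $0$, since otherwise $z$ would vanish at some time, and hence identically. We may therefore use the notation (9) along it. All these quantities are locally absolutely continuous.

The idea is as follows. If $r\to0$, the conservation law keeps $f$ away from $0$, while the lower bound on $\|q\|$ makes $f$ decrease without bound.

*Step 1: differential relations.* We have $v=\chi'(\gamma)p$. Set
$$
m=\chi'(\gamma)/\lambda>0,\qquad c=m\,(1+\dot\gamma/\gamma^3).
$$
Then $z=x+mp$, and
$$
\dot x+m\dot p+cp=0,\qquad \dot m=c-\kappa m,\qquad \dot z=-\kappa mp. \tag{12}
$$
Differentiating $\langle p,x\rangle=\gamma$ gives $\langle\dot p,x\rangle=0$. Monotonicity of $\nabla g$ gives $\langle\dot p,\dot x\rangle\ge0$. Multiplying the first equation of (12) by $\theta$, $\dot x$ and $\dot p$ in turn, we obtain
$$
\dot r=-cf,\qquad \|\dot x\|^2\le-c\dot\gamma,\qquad c\langle p,\dot p\rangle\le0. \tag{13}
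$$
If $c\le0$, the definition of $c$ gives $\dot\gamma<0$. Then (13) gives $\dot x=0$, contradicting $\dot\gamma=\langle p,\dot x\rangle$. So $c>0$. It follows that $r$ decreases and that $-\gamma^3\le\dot\gamma\le0$. Moreover $c^2f^2=\dot r^2\le\|\dot x\|^2\le c\gamma^3$, that is, $c\le r^2\gamma$.

From now on, suppose for a contradiction that $r(t)\to0$.

*Step 2: the regularization term is small.* By Step 1 and $\gamma\le r$,
$$
\frac{d}{dt}\frac m\gamma=\frac c\gamma-\Big(\kappa+\frac{\dot\gamma}{\gamma}\Big)\frac m\gamma\le r^2-(\kappa-r^2)\frac m\gamma .
$$
By (1) and Gronwall's lemma, $m/\gamma\to0$. Fix $T\ge t_0$ such that $m\le\gamma$ on $[T,+\infty[$. We work on this interval.

*Step 3: $f$ stays away from zero.* Let $E=\langle p,z\rangle=\gamma+m\|p\|^2$, so that $\gamma\le E\le2\gamma$. By (12) and (13),
$$
\dot E=m\langle\dot p,p\rangle-\kappa m\|p\|^2\le-\kappa m\|p\|^2.
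$$
Using the middle identity of (10), together with $\gamma+m\le2E$ and $W\le2I$, we get
$$
\frac d{dt}\langle Wz,z\rangle=-2\kappa m(\gamma+m)\langle Wp,p\rangle\ge-8E\,\kappa m\|p\|^2\ge8E\dot E.
$$
Thus $\langle Wz,z\rangle-4E^2$ is nondecreasing. It tends to $0$, so it is nonpositive. Since $\|z\|\ge\langle z,\theta\rangle\ge r$, we deduce that $r\le2E\le4\gamma$. In other words, $f\ge1/4$.

*Step 4: $f$ decreases too much.* The component of the first equation of (12) orthogonal to $\theta$ is
$$
r\dot\theta+m\dot p+cq=0. \tag{14}
$$
We have $\dot f=\langle q,\dot\theta\rangle$ and $\langle\dot p,\dot\theta\rangle=\langle\dot p,\dot x\rangle/r\ge0$. Multiplying (14) by $\dot\theta$ therefore gives $c\dot f\le-r\|\dot\theta\|^2$.

Next, $fp=\nabla\Theta(\theta)$, and both $\nabla\Theta$ and $g$ are $1$-Lipschitz. Hence $f\|\dot p\|\le2\|\dot\theta\|$. As $m\le rf$, equation (14) yields $c\|q\|\le3r\|\dot\theta\|$. Combining these estimates with $c\ge cf=-\dot r$, we obtain
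$$
\dot f\le-\frac{c\|q\|^2}{9r}\le\frac{\|q\|^2}{9}\,\frac{\dot r}{r}.
$$
In particular, $1/4\le f\le f(T)<1$. By (10), $\|q\|\ge q_0$ for some constant $q_0>0$. So $f-\frac{q_0^2}{9}\log r$ is nonincreasing. But it tends to $+\infty$, a contradiction. $\square$

Here $f^2$ is a nonlinear Rayleigh quotient. The decrease of such quotients along gradient flows of homogeneous functionals is well known; see [14].

**Corollary 3.5.** *Let $A=\nabla\Phi$, with $\Phi$ given by (11). From every nonzero starting point, each of the following converges weakly to $0$ and not strongly:*

*a) the closed-loop dynamic (6), for any $\alpha$ satisfying (7);*

*b) the steepest descent dynamic $\dot x+\nabla\Phi(x)=0$;*

*c) the proximal algorithm $x_{n+1}=J_{h_n}x_n$, for any bounded steps $h_n>0$ with $\sum h_n=+\infty$.*

*Proof.* a) This follows from Section 2.2 and Theorem 3.4.

b) Weak convergence is given by [11]. By backward uniqueness, the orbit avoids $0$. It satisfies $\dot x=-cp$ with $c=\chi'(\gamma)>0$. Steps 3 and 4 apply with $m=0$ and $z=x$, the product $\kappa m$ being replaced by $c$.

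c) Weak convergence to a minimizer under $\sum h_n=+\infty$ is proved in [10]. No iterate vanishes, because $x_{n+1}=0$ implies $x_n=0$. Use the notation (9) at $x_{n+1}$, and primes for the same quantities at $x_n$. Then $x_n=x_{n+1}+mp$ with $m=h_n\chi'(\gamma)$, and convexity gives $\gamma'\ge\gamma+m\|p\|^2$.

Suppose that $x_n\to0$. For large $n$ we have $m\le\gamma$, so by (10),
$$
\langle Wx_n,x_n\rangle-\langle Wx_{n+1},x_{n+1}\rangle=m(2\gamma+m)\langle Wp,p\rangle\le3(\gamma'^2-\gamma^2).
$$
Summing to infinity gives $f\ge1/\sqrt3$ for large $n$.

Put $\rho=r+mf\ge m$. Then
$$
r'=(\rho^2+m^2\|q\|^2)^{1/2}\le\rho+\tfrac m2\|q\|^2,\qquad \gamma'\ge f\rho+m\|q\|^2.
$$
Since $r\le r'\le r+m\le2r$, it follows that
$$
f'-f\ge\frac{m\|q\|^2}{2r'}\ge\frac{\|q\|^2}{4}\log\frac{r'}{r}.
$$
So $f$ is eventually nonincreasing, and (10) bounds $\|q\|$ away from $0$. Summing the last inequality contradicts $x_n\to0$. $\square$

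**Remark 3.6.** a) The density of $\operatorname{dom}\psi$ matters. Suppose the domain of a closed convex function lies in a half-space whose boundary contains a minimizer. Then its Moreau envelope has a gradient orbit that converges strongly to that minimizer along the outward normal.

b) The conclusions stop at the critical parameters. For $\lambda(t)=e^{-\beta t}$, Theorem 3.4 applies when $0\le\beta<1$. For $\beta=1$, every trajectory of every $A$ converges strongly [1, Proposition 2.7].

The feedback $\lambda=\|v\|$ also gives strong convergence for every $A$. Indeed, $\|z-x\|=1$, and $\kappa\ge0$ by (4). So (5) shows that $\|\dot z\|=\kappa$ is integrable, and $z$ has a strong limit $z_\infty$. Since $\lambda\to0$, the point $x=J_{1/\lambda}z$ converges strongly to the projection of $z_\infty$ onto $S$, by [1, Lemma 4.1].

## 4. ON THE SHAPE OF THE FAILURE SET

We return to an arbitrary $\mathcal H$ and an arbitrary maximal monotone operator $A$ with $S\ne\emptyset$.

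**4.1. An angle inequality.** The two trajectories below may have different parameters, and they are compared at unrelated times.

**Theorem 4.1.** *Let $x$ and $\hat x$ be trajectories of (RN) for the same operator $A$, with admissible parameters $\lambda$ and $\hat\lambda$. Then*
$$
\liminf_{s,t\to+\infty}\ \langle x(s)-x_\infty,\ \hat x(t)-\hat x_\infty\rangle\ge0.
$$

*Proof.* We use a two-time comparison in the spirit of Kobayashi [18], with a barrier built from a linear operator. Quantities without hats are evaluated at $s$, and those with hats at $t$. Since $v=\lambda(z-x)$, the inequality $\langle x-\hat x,v-\hat v\rangle\ge0$ gives
$$
(\lambda+\hat\lambda)\|x-\hat x\|\le\lambda\|z-\hat x\|+\hat\lambda\|x-\hat z\|. \tag{15}
$$
Fix a time $T$ beyond which (1) holds for both parameters.

*Step 1: the barrier.* The operator $D=d/dy$ is skew-adjoint on $L^2(\mathbb R)$. Its resolvents
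$$
(I+\mu D)^{-1}\phi=\int_0^\infty e^{-\tau}\phi(\cdot-\mu\tau)\,d\tau
$$
preserve positivity. Fix an everywhere positive $\phi\in L^2(\mathbb R)$. Let $\zeta$ solve (2) on $[T,+\infty[$, for the operator $D$ and the parameter $\lambda$, with $\zeta(T)=\phi$. Put $\xi=(I+D/\lambda)^{-1}\zeta$. Define $\hat\zeta$ and $\hat\xi$ in the same way from $\hat\lambda$.

Since $\dot\omega\ge0$, Picard iteration in (3) gives $\zeta(s)\ge\omega(T)\phi/\omega(s)$. Thus $\xi(s)>0$, and likewise $\hat\xi(t)>0$.

Taking Fourier transforms in (2), we find
$$
|\mathcal F\zeta(s)(k)|=|\mathcal F\phi(k)|\exp\Big(-\int_T^s\frac{\kappa(\tau)\,k^2}{\lambda(\tau)^2+k^2}\,d\tau\Big).
$$
By admissibility and dominated convergence, $\|\xi(s)\|\le\|\zeta(s)\|\to0$. Likewise $\|\hat\xi(t)\|\to0$.

Finally, $D\xi=\lambda(\zeta-\xi)$ and $D\hat\xi=\hat\lambda(\hat\zeta-\hat\xi)$. Skew-adjointness therefore gives
$$
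(\lambda+\hat\lambda)\langle\xi,\hat\xi\rangle=\lambda\langle\zeta,\hat\xi\rangle+\hat\lambda\langle\xi,\hat\zeta\rangle. \tag{16}
$$

*Step 2: a maximum principle.* By weak convergence and Lemma 2.2,
$$
\lim_{t}\|z(T)-\hat x(t)\|^2=\hat\delta^2+\|z(T)-\hat x_\infty\|^2,\qquad
\lim_{s}\|x(s)-\hat z(T)\|^2=\delta^2+\|x_\infty-\hat z(T)\|^2. \tag{17}
$$
Choose $M>0$ with $M^2$ larger than both limits. Write $X=(x,\xi)$ and $Z=(z,\zeta)$, and similarly with hats. For $C>0$, define
$$
F\big((a,\varphi),(\hat a,\hat\varphi)\big)=\|a-\hat a\|-C\langle\varphi,\hat\varphi\rangle-M.
$$
This function is continuous, and convex in each of its two arguments.

We can choose $C$ so that
$$
F(Z(T),\hat X(t))\le0,\qquad F(X(s),\hat Z(T))\le0\qquad\text{for all }s,t\ge T. \tag{18}
$$
Indeed, beyond a time independent of $C$, this follows from the choice of $M$ and from positivity. On the remaining compact interval, the continuous functions $\langle\phi,\hat\xi\rangle$ and $\langle\xi,\phi\rangle$ have positive minima.

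By (15) and (16),
$$
(\lambda+\hat\lambda)F(X,\hat X)\le\lambda F(Z,\hat X)+\hat\lambda F(X,\hat Z). \tag{19}
$$
Suppose that $F(X,\hat X)$ has a positive maximum $K$ on some square $[T,T']^2$, attained at $(s,t)$. By (3), $Z(s)$ is a barycenter of $Z(T)$ and of the points $X(\tau)$, $T\le\tau\le s$. The weight of $Z(T)$ is $\omega(T)/\omega(s)>0$. Jensen's inequality and (18) give $F(Z(s),\hat X(t))<K$. In the same way $F(X(s),\hat Z(t))<K$. This contradicts (19).

*Step 3: conclusion.* We have shown that $\|x(s)-\hat x(t)\|\le M+C\langle\xi(s),\hat\xi(t)\rangle$ for all $s,t\ge T$. Hence $\limsup_{s,t}\|x(s)-\hat x(t)\|\le M$. Let $M^2$ decrease to the larger limit in (17), and then let $T\to+\infty$. We obtain
$$
\limsup_{s,t\to+\infty}\|x(s)-\hat x(t)\|^2\le\delta^2+\hat\delta^2+\|x_\infty-\hat x_\infty\|^2.
$$
On the other hand, weak convergence gives
$$
\|x-\hat x\|^2=\delta^2+\hat\delta^2+\|x_\infty-\hat x_\infty\|^2-2\langle x-x_\infty,\hat x-\hat x_\infty\rangle+o(1).
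$$
The claim follows. $\square$

By Lemma 2.2, the same inequality holds with $z,\hat z$ in place of $x,\hat x$.

**4.2. Contractibility.** For a bounded curve $u$ with weak limit $u_\infty$, put
$$
N(u)=\limsup_{t\to+\infty}\|u(t)-u_\infty\|.
$$
This is a seminorm. Since $\|u\|^2=\|u-u_\infty\|^2+\|u_\infty\|^2+o(1)$, we have
$$
N(u)\le\limsup_{t\to+\infty}\|u(t)\|. \tag{20}
$$

**Theorem 4.2.** *For every admissible $\lambda(\cdot)$, the set $\mathcal B(A,\lambda)$ is open in the graph of $A$, and it is either empty or contractible.*

*Proof.* Identify Cauchy data with $y=z(0)\in\mathcal H$. Let $z_y$ be the corresponding solution of (2), and let $\delta(y)=N(z_y)$. The failure set is $\mathcal B=\{\delta>0\}$. By (20),
$$
|\delta(y)-\delta(y')|\le\|z_y(t_0)-z_{y'}(t_0)\|.
$$
So $\delta$ is continuous and $\mathcal B$ is open.

Fix $a\in\mathcal B$. For $y\in\mathcal B$, set
$$
\eta(y)=\min\{\delta(y),\delta(a)\},\qquad d(t,y)=\|z_y(t)-z_a(t)\|^2.
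$$
The function $d(\cdot,y)$ is nonincreasing on $[t_0,+\infty[$. Its limit $d(\infty,y)$ is continuous in $y$, because distances between solutions do not increase after $t_0$. Define $T(y)>t_0$ by the equation
$$
d(T,y)-d(\infty,y)+\frac1{T-t_0}=\eta(y)^2.
$$
The left side is jointly continuous, and decreases strictly in $T$ from $+\infty$ to $0$. Hence $T(y)$ is well defined and continuous.

For $\sigma\in[0,1]$, put $\bar z=(1-\sigma)z_y+\sigma z_a$. Let $\tilde z$ be the solution of (2) that agrees with $\bar z$ at time $T=T(y)$, and set $H(y,\sigma)=\tilde z(0)$. The map $H$ is continuous, with $H(y,0)=y$ and $H(y,1)=a$. It remains to check that it takes its values in $\mathcal B$.

We use the classical fact that a nonexpansive map is almost affine on a segment whose length it almost preserves (compare [12]). For $t\ge T$,
$$
\begin{aligned}
\|\tilde z-\bar z\|^2&=(1-\sigma)\|\tilde z-z_y\|^2+\sigma\|\tilde z-z_a\|^2-\sigma(1-\sigma)d(t,y)\\
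&\le\sigma(1-\sigma)\big(d(T,y)-d(t,y)\big)\le\tfrac14\eta(y)^2 .
\end{aligned}
$$
By Theorem 4.1,
$$
N(\bar z)^2\ge(1-\sigma)^2\delta(y)^2+\sigma^2\delta(a)^2\ge\tfrac12\eta(y)^2.
$$
With (20), this gives $N(\tilde z)\ge\big(\tfrac1{\sqrt2}-\tfrac12\big)\eta(y)>0$. $\square$

In Theorem 3.4 the failure set is homeomorphic to $\ell^2\setminus\{0\}$, which is indeed contractible because the dimension is infinite.

**4.3. Operators with symmetries.** Let $G$ be a group of linear isometries of $\mathcal H$, compact for the strong operator topology. We say that $A$ commutes with $G$ if $(x,v)\in A$ implies $(Rx,Rv)\in A$ for all $R\in G$. Let $\mathcal H^G$ be the subspace of vectors fixed by $G$.

**Theorem 4.3.** *Suppose that $A$ commutes with $G$ and that $\lambda(\cdot)$ is admissible. If all trajectories with $x_0,v_0\in\mathcal H^G$ converge strongly, then all trajectories converge strongly. This is the case whenever $\dim\mathcal H^G<+\infty$, and in particular whenever $A$ is odd.*

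*Proof.* Each $R\in G$ maps solutions of (2) to solutions. By uniqueness, a solution that meets $\mathcal H^G$ lies in it at all times, and its Cauchy data belong to $\mathcal H^G$. The orthogonal projection onto $\mathcal H^G$ is $\Pi=\int_GR\,dR$, where $dR$ is the Haar probability measure.

Let $z$ be any solution, with defect $\delta$. Put $u=z-x_\infty$ and $\rho=\|z-\Pi z\|$. For $T\ge t_0$, let $\tilde z$ be the solution with $\tilde z(T)=\Pi z(T)$. By hypothesis, $N(\tilde z)=0$. For $t\ge T$,
$$
\|\tilde z(t)-\Pi z(t)\|^2+\rho(t)^2=\|\tilde z(t)-z(t)\|^2\le\rho(T)^2.
$$
So $\rho$ is nonincreasing on $[t_0,+\infty[$, and $N(\Pi z)^2\le\rho(T)^2-\rho(\infty)^2$. Letting $T\to+\infty$ gives $N(\Pi z)=0$, that is,
$$
\int_G\langle u(t),Ru(t)\rangle\,dR=\|\Pi u(t)\|^2\to0.
$$

For each $R$, Theorem 4.1 gives $\liminf_t\langle u,Ru\rangle\ge0$. Also $\langle u,Ru\rangle=\|u\|^2-\frac12\|u-Ru\|^2$, so (20) gives
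$$
\liminf_t\langle u,Ru\rangle\ge\delta^2-\tfrac12\|z(t_0)-Rz(t_0)\|^2.
$$
The integrands are uniformly bounded, and Fatou's lemma yields
$$
\int_G\Big(\delta^2-\tfrac12\|z(t_0)-Rz(t_0)\|^2\Big)^+dR=0.
$$
This integrand is continuous and equals $\delta^2$ at $R=I$. Since Haar measure charges every nonempty open set, $\delta=0$.

If $\mathcal H^G$ is finite-dimensional, weak and strong convergence coincide in it, so the hypothesis holds. Odd operators correspond to $G=\{I,-I\}$. $\square$

**Remark 4.4.** For constant $\lambda$, equation (2) is autonomous, and the even and odd cases follow from the classical theorems of [11, 5]. Theorem 4.3 allows variable parameters and other groups. For instance, it gives strong convergence when $A$ commutes with a linear isometry $R$ satisfying $I+R+R^2=0$. By Section 2.2, its conclusion for $\dim\mathcal H^G<+\infty$ also holds for the closed-loop dynamic under (7).
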